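# Exact Noise Limits of Polynomial-Time Learning for Classes Closed under Negation and Padding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much malicious noise a polynomial-time, distribution-free PAC learner can tolerate. Without a time bound, the limit for accuracy $\epsilon$ is $\epsilon/(1+\epsilon)$ with deterministic hypotheses and $2\epsilon/(1+2\epsilon)$ with randomized ones. We consider classes of Boolean functions that are closed under negation and under padding with dummy instances, such as halfspaces, parities and decision trees. For every such class, the polynomial-time limits are determined by one number: the best ratio $\alpha$ achievable in polynomial time by an improper agnostic learner. For every constant $\epsilon<1/2$, the limit with randomized hypotheses is exactly $2\epsilon/(2\alpha-1+2\epsilon)$. With deterministic hypotheses it is the minimum of this rate and $\epsilon/(1+\epsilon)$. Thus learning up to the randomized limit is polynomial-time equivalent to agnostic learning, and randomized hypotheses help efficient learners if and only if $\alpha<3/2$. The same number gives the exact limits of randomized hypotheses under label noise and nasty noise. For classes that are also closed under constant-size majorities, $\alpha$ is $1$ or $\infty$. Relative to an oracle, every $\alpha\ge1$ occurs.

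*Key Words and Phrases:* Malicious noise, agnostic learning, refutation, boosting, PAC learning

## 1. Introduction

A learner that copes with corrupted data is of use only if it can also be run. In the malicious PAC model [Valiant 1985], each training example is handed to an adversary with probability $\eta$. Kearns and Li [1993] proved that deterministic hypotheses of accuracy $\epsilon$ can be found only for $\eta<\epsilon/(1+\epsilon)$. Cesa-Bianchi et al. [1999] showed that for randomized hypotheses, or *coin rules*, the barrier moves to $2\epsilon/(1+2\epsilon)$. They approached this rate for the powerset. For general classes they reached the rates $c\epsilon/(1+c\epsilon)$ with $c<7/6$, by searching for three "independent" hypotheses. In their Remark 4.3 they put this search forward as the computational problem that takes the place of minimizing disagreements.

Blanc [2026] recently reached every $c<2$ for all classes of finite VC dimension. He also found the optimal errors under label noise and nasty noise. His learners are efficient given an exact minimum disagreement oracle, or given calibrated multiaccurate predictors, which an agnostic learner can supply. So agnostic learning suffices for the optimal rate. This leaves open whether it is necessary, and what can be tolerated when only approximate agnostic learning is feasible.

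Let $\alpha$ be the best ratio of an efficient agnostic learner, and let $\rho\,\eta/(1-\eta)$ be the best error of an efficient learner under malicious noise. Direct reductions, in the manner of Kearns and Li [1993] and Kearns et al. [1994], give $\alpha-1\le\rho\le\alpha$. These bounds say little near the information-theoretic limits. From a learner with the optimal $\rho=1/2$ they yield only $\alpha\le3/2$.

We prove that $\rho=\alpha-1/2$ for every class closed under negation and padding (Theorem 3.1). For such classes and constant $\epsilon<1/2$:

- The rate $2\epsilon/(1+2\epsilon)$ can be approached efficiently if and only if $\alpha=1$. With running time polynomial in the inverse distance from that rate, the task is equivalent to agnostic learning in its usual sense (Corollary 3.7).
- The Kearns–Li rate can be approached efficiently if and only if $\alpha\le3/2$. Coin rules raise the efficient limit if and only if $\alpha<3/2$.
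- The constant $7/6$ can be approached efficiently if and only if $\alpha\le19/14$.
- The limit at any one accuracy determines it at all others, and also determines the limits under label noise and nasty noise.

Both directions of the proof pass through *refutation*, the task of telling noisy labels from random ones. The obstacle in one direction is that a noise-tolerant learner cannot be checked. Its hypothesis is accurate on the clean examples, which are unknown, and may have no correlation with the observed labels. We instead compare the learner with itself, running it on the data and on the data with all labels reversed (Lemma 3.2). As a by-product, for every class, an efficient algorithm for multiaccuracy yields an efficient agnostic learner (Corollary 3.8). Casacuberta et al. [2025] had shown that no post-processing of a single multiaccurate predictor does this, and took it as evidence that multiaccuracy is the weaker primitive.

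In the other direction we give one boosting algorithm with a tunable threshold (Lemma 3.5). Three settings of the threshold give the exact constants for agnostic learning, malicious noise and label noise. This direction needs no closure property.

In the second part of the paper we ask which values $\alpha$ can take. For classes closed under constant-size majorities, including parities and decision trees, only $1$ and $\infty$ are possible (Theorem 4.1). Relative to an oracle, every value occurs (Theorem 4.2).

Several ingredients come from earlier work. The conversion of refuters into weak learners is due to Vadhan [2017] and Kothari and Livni [2018]. Boosting with bounded weights was applied to malicious noise by Servedio [2003], and the sharp agnostic ratio for boosting is due to Feldman [2010]. Our iteration follows those for calibrated multiaccuracy [Gopalan et al. 2023; Casacuberta et al. 2025]. For $\alpha=1$ our algorithmic bounds are Blanc's, and his algorithm uses related weights. Blanc et al. [2026] reduce nasty noise to malicious noise, and Blanc and Valiant [2025] relate adaptive and nonadaptive adversaries. Klivans et al. [2026] study efficient optimal learning for a fixed distribution, a setting we do not treat.

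## 2. Definitions and Notation

A *class* is a sequence $\mathcal C=(\mathcal C_n)$. Here $\mathcal C_n$ is a nonempty set of $\{-1,+1\}$-valued *concepts* on a nonempty set $X_n$ of binary strings of length at most $n$. Any size bound on concepts is part of the definition of $\mathcal C_n$. A *coin rule* is a function $H:X_n\to[-1,1]$. It predicts $+1$ at $x$ with probability $(1+H(x))/2$. Its error for target $c$ and distribution $D$ is
$$\operatorname{err}_D(H,c)=\tfrac12\,\mathbf E_{x\sim D}[1-H(x)c(x)].$$

Algorithms are randomized, obey their time bounds on all inputs, and output hypotheses as circuits. An algorithm is *efficient* if its time is polynomial in $n$ and $1/\delta$, where $\delta$ is the allowed failure probability. Other parameters are constants unless stated otherwise. We neglect the exponentially small error of sampling with fair coins.

In each noise model, $m$ examples $(x,c(x))$ with $x\sim D$ are drawn independently and then corrupted.

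- Under *malicious noise*, each example is marked independently with probability $\eta$. The adversary sees the whole sample and replaces the marked examples, as in Cesa-Bianchi et al. [1999]. A *nonadaptive* adversary draws the replacements independently from a fixed distribution. The sequential adversary of Kearns and Li lies between these two.
- Under *nasty noise* [Bshouty et al. 2002], the adversary also chooses which examples to replace. Their number must have the binomial distribution with parameters $m,\eta$.
- *Label noise* is nasty noise in which only labels may change.

Adversaries may randomize and may leave a chosen example unchanged. Hence a learner that tolerates a rate also tolerates all smaller rates.

Let $\eta_{\rm rand}(\epsilon)$ be the supremum of the malicious noise rates at which some efficient learner, for all $c$ and $D$, outputs a coin rule of error at most $\epsilon$ with probability at least $1-\delta$. Define $\eta_{\rm det}(\epsilon)$ likewise for deterministic hypotheses. Define $\eta_{\rm label}(\epsilon)$ and $\eta_{\rm nasty}(\epsilon)$ likewise for coin rules in the other two models. An empty supremum is $0$.

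Let $Q$ be a distribution on $X_n\times\{-1,+1\}$ with marginal $Q_X$. The *noise of $c$* is $Q(y\ne c(x))$, and $\mathrm{opt}$ is the least noise of a concept in $\mathcal C_n$. The *agnostic ratio* $\alpha(\mathcal C)\in[1,\infty]$ is the infimum of the numbers $a\ge1$ with the following property. For every constant $\Delta>0$, some efficient algorithm, given examples from any $Q$, finds a hypothesis that mispredicts $y$ with probability at most $a\cdot\mathrm{opt}+\Delta$. The class is *agnostically learnable* if this is possible with $a=1$ in time polynomial also in $1/\Delta$.

A *$\theta$-refuter* draws examples from $Q$ and accepts or rejects. It accepts with probability at least $2/3$ if $\mathrm{opt}\le\theta$. It accepts with probability at most $1/3$ if the label is uniform and independent of the instance. There is no $\frac12$-refuter, since uniform labels give $\mathrm{opt}=1/2$.

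A class is *closed under negation* if $c\in\mathcal C_n$ implies $-c\in\mathcal C_n$. It is *closed under padding* if the following holds for every constant $K$. There is a polynomial-time injection
$$\phi:X_n\cup\{\bot_1,\dots,\bot_K\}\to X_{n'},\qquad n'=\mathrm{poly}(n),$$
such that every extension of a concept in $\mathcal C_n$ to the dummy instances $\bot_i$ equals $c'\circ\phi$ for some $c'\in\mathcal C_{n'}$. A learner for such a class can be run on the padded domain.

Halfspaces, affine functions over GF(2) (parities), decision lists, decision trees with at most $n$ leaves, formulas of size at most $n$, and $\log_2 n$-juntas have both properties. For padding, use one new variable for each dummy.

For $0<\theta\le1/2$ we write
$$F_{\rm mal}(\theta,\eta)=\frac{1-\theta}{2\theta}\cdot\frac{\eta}{1-\eta},\qquad F_{\rm label}(\theta,\eta)=\frac{\eta}{2\theta},\qquad F_{\rm nasty}(\theta,\eta)=\frac{(1+\theta)\eta}{2\theta}.$$

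## 3. Noise Tolerance and Agnostic Learning

This section proves the following result. Subsection 3.1 bounds the tolerable noise from above. Subsections 3.2 and 3.3 give the matching algorithms.

**THEOREM 3.1.** *Let $\mathcal C$ be closed under negation and padding, and let $\alpha=\alpha(\mathcal C)$. For every constant $0<\epsilon<1/2$,*
$$\eta_{\rm rand}(\epsilon)=\frac{2\epsilon}{2\alpha-1+2\epsilon},\qquad \eta_{\rm det}(\epsilon)=\min\left\{\frac{2\epsilon}{2\alpha-1+2\epsilon},\ \frac{\epsilon}{1+\epsilon}\right\},$$
$$\eta_{\rm label}(\epsilon)=\frac{\epsilon}{\alpha},\qquad \eta_{\rm nasty}(\epsilon)=\frac{2\epsilon}{2\alpha+1}.$$
*All four are $0$ if $\alpha=\infty$. The first two limits are unchanged if the adversary is required to be nonadaptive. For an arbitrary class, the right-hand sides are lower bounds on the limits.*

### 3.1. A General Upper Bound on the Tolerable Noise

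Suppose $c$ has noise at most $\theta$ under $Q$. Let $D_0$ be the distribution of $x$ given $y=c(x)$, and let $(D_0,c)$ denote the distribution of $(x,c(x))$ for $x\sim D_0$. Then
$$Q=(1-\theta)(D_0,c)+\theta N \tag{1}$$
for some distribution $N$. The next lemma turns any advantage in predicting $c$ into a test.

**LEMMA 3.2.** *Let $\mathcal C$ be closed under negation, let $\theta\le1/2$ and let $a>0$. Suppose that algorithm $A$, given examples from $Q$, outputs a coin rule $H$ with*
$$\mathbf E\,\operatorname{err}_D(H,c)\le(1-a)/2$$
*whenever $c\in\mathcal C_n$ has noise at most $\theta$. Here $D$ is either always $D_0$ or always $Q_X$. Then there is a $\theta$-refuter that makes $O(a^{-4})$ calls to $A$.*

PROOF. Let $Q^-$ be $Q$ with all labels reversed. Let $\bar H(x)$ and $\bar H^-(x)$ be the expected values of $H(x)$ when $A$ is run on $Q$ and on $Q^-$. Put $G=(\bar H-\bar H^-)/2$.

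Run $A$ independently four times, obtaining $H_1,H_3$ from $Q$ and $H_2,H_4$ from $Q^-$. Draw a fresh instance $x$ and set
$$Z=\tfrac14\bigl(H_1(x)-H_2(x)\bigr)\bigl(H_3(x)-H_4(x)\bigr).$$
Then $|Z|\le1$ and $\mathbf EZ=\mathbf E_{Q_X}G^2$.

If the labels are uniform and independent of the instances, then $Q^-=Q$. Hence $G=0$ and $\mathbf EZ=0$.

Suppose instead that $c$ has noise at most $\theta$. The pair $(Q^-,-c)$ has the same noise and the same $D$ as $(Q,c)$. Therefore $\mathbf E_D[\bar Hc]\ge a$ and $\mathbf E_D[-\bar H^-c]\ge a$. It follows that $\mathbf E_D[Gc]\ge a$, and so $\mathbf E_DG^2\ge a^2$. Since $Q_X\ge D/2$ pointwise, $\mathbf EZ\ge a^2/2$.

The refuter averages $O(a^{-4})$ independent copies of $Z$ and accepts if the average exceeds $a^2/4$. □

A learner for small $\epsilon$ tolerates only a little noise. To apply the lemma, we dilute $Q$ with dummy instances.

**THEOREM 3.3.** *Let $\mathcal C$ be closed under negation and padding, let $\epsilon<1/2$ and let $0<\theta\le1/2$. Suppose an efficient learner achieves accuracy $\epsilon$ with coin rules under nonadaptive malicious noise, label noise, or nasty noise of rate $\eta$. If $\epsilon<F(\theta,\eta)$ for the corresponding function $F$, then $\mathcal C$ has an efficient $\theta$-refuter.*

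PROOF. Lowering $\eta$ if necessary, we may assume $\epsilon<F<1/2$. In all three models this implies $\eta<\theta$. Fix $\delta$ with $\epsilon':=\epsilon+\delta<F$. The expected error of the learner is at most $\epsilon'$. Let $c$ have noise at most $\theta$ under $Q$. In each model we verify the hypothesis of Lemma 3.2.

*Malicious noise.* Put $\beta=\eta/\theta$. Feed the learner an example from $Q$ with probability $\beta$, and $(\bot_1,+1)$ otherwise. Extend $c$ by $c(\bot_1)=+1$. By (1), this is nonadaptive noise of rate $\eta$. The clean distribution gives $D_0$ the weight $\beta(1-\theta)/(1-\eta)=2F$. So the expected error on $D_0$ is at most $\epsilon'/(2F)<1/2$.

*Label noise.* Use the same examples. Their labels are wrong independently, with probability at most $\beta\theta=\eta$. Their marginal gives $Q_X$ the weight $\beta=2F$. So the expected error on $Q_X$ is at most $\epsilon'/(2F)<1/2$.

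*Nasty noise.* Take a large constant $K$ and define $\beta$ by
$$\beta\theta+(1-\beta)/K=\eta.$$
As $K$ grows, $\beta$ tends to $\eta/\theta$. The condition $F<1/2$ says that $1-\eta/\theta>\eta$. Thus $(1-\beta)(1-1/K)\ge\eta$ for large $K$.

Feed the learner an example from $Q$ with probability $\beta$. Otherwise feed it $(\bot_i,+1)$ with $i$ uniform. This input has $K$ explanations. In explanation $j$, the target extends $c$ by $-1$ at $\bot_j$ and by $+1$ at the other dummies. The clean distribution puts weight $\beta(1-\theta)$ on $D_0$, weight $\eta$ on $\bot_j$, and weight $(1-\beta)/K$ on each other dummy. The adversary replaces every example at $\bot_j$. A replacement is drawn from $N$ with probability $\beta\theta/\eta$ and is $(\bot_j,+1)$ otherwise. This is nasty noise of rate $\eta$, and it produces exactly the stated input.

Let $e$ be the expected error on $D_0$. Let $\varphi$ be the probability of predicting $-1$ at a uniformly chosen dummy. Neither depends on $j$. Averaging the learner's guarantee over $j$ gives
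$$\epsilon'\ \ge\ \beta(1-\theta)e+\eta(1-\varphi)+(1-\beta)(1-1/K)\varphi\ \ge\ \beta(1-\theta)e+\eta .$$
Since $\beta(1-\theta)$ tends to $2(F-\eta)$ and $\epsilon'<F$, a large enough $K$ bounds $e$ by a constant smaller than $1/2$. □

### 3.2. A Coin Rule from a Refuter

Fix a $\theta$-refuter that uses $M$ examples, and let $\gamma=1/(3M)$. By Lemma A.1 in the Appendix, it yields a weak learner for explicitly given distributions. If some concept has noise at most $\theta$, the weak learner finds a function $h$ with $|h|\le1$ and $\mathbf E[h(x)y]\ge\gamma$.

Algorithm CLIP (Figure 1) maintains an estimate $v:X_n\to[-1,1]$ of the label. It has a threshold $\sigma\in[0,1]$. Let $\operatorname{clip}$ denote projection onto $[-1,1]$, and define
$$H=\operatorname{clip}(v/\sigma),\qquad s=\min\left\{1,\frac{1+\sigma}{1+|v|}\right\},\qquad w=s\,(1-vy),\qquad k=H-sv .$$
For $\sigma=0$ we take $H=\operatorname{sign}(v)$, with $\operatorname{sign}(0)=+1$. Here $H$ is the current coin rule and $w$ is the weight of the example $(x,y)$. Note that $wy=s(y-v)$.

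In this notation, the square rule of Cesa-Bianchi et al. [1999] is $2v/(1+v^2)$. For $\sigma=1/2$, our $H$ is its tangent at $0$, clipped.

> **Input:** The empirical distribution $P$ of a sample, threshold $\sigma$, precision $0<\Delta\le1/4$. Expectations are over $P$.
>
> Set $v=0$ and $\lambda=\gamma\Delta$. Repeat:
>
> 1. If $\mathbf E[k(y-v)]<-\Delta$, set $u=-k$ and go to Step 4.
> 2. If $\mathbf Ew>\Delta$, run the weak learner on the distribution proportional to $wP$. If it returns $h$ with $\mathbf E[wyh]\ge\gamma\,\mathbf Ew$, set $u=sh$ and go to Step 4.
> 3. Output $H$ and stop.
> 4. Replace $v$ by $\operatorname{clip}(v+\lambda u)$, rounded towards $0$ to a multiple of $\lambda^2/8$.

FIG. 1. Algorithm CLIP.

**FACT 3.4.** *For all $v\in[-1,1]$ and $y\in\{-1,+1\}$, we have $|k|\le1$ and*
$$0\le w\le1-\sigma Hy, \tag{2}$$
$$1-Hy\le w-k(y-v). \tag{3}$$

PROOF. The numbers $H$ and $sv$ lie in $[-1,1]$ and never have opposite signs, so $|k|\le1$. Expanding both sides shows that
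$$1-Hy-w+k(y-v)=1-Hv-s(1-v^2). \tag{4}$$

If $|v|<\sigma$, then $s=1$ and $\sigma H=v$. So the upper bound in (2) is an equality, and the right-hand side of (4) is $v^2-v^2/\sigma\le0$.

If $|v|\ge\sigma$, then $H=\operatorname{sign}(v)$ and $s=(1+\sigma)/(1+|v|)$. For $y=-H$ we get $w=1+\sigma$. For $y=H$ we get
$$w=(1+\sigma)\frac{1-|v|}{1+|v|}\le1-\sigma .$$
The right-hand side of (4) is $-\sigma(1-|v|)\le0$. □

Inequality (2) limits the adversary's return on its investment. An inserted example has weight above $1$ only if the coin rule tends to misclassify it, and such a mistake costs the learner nothing. The threshold $\sigma=\theta$ makes these two effects cancel.

**LEMMA 3.5.** *CLIP makes at most $2/\lambda^2$ updates. With probability at least $1-\delta$, its output has the following property for every $c\in\mathcal C_n$. Let $g$ be the indicator of $y=c(x)$, and let $\nu=\mathbf E[1-g]$. Then*
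$$\tfrac12\mathbf E[1-Hy]\le\frac{\nu}{2\theta}+\Delta\qquad\text{if }\sigma=0, \tag{5}$$
$$\tfrac12\mathbf E[g(1-Hy)]\le\frac{1-\theta}{2\theta}\,\nu+\Delta\qquad\text{if }\sigma=\theta, \tag{6}$$
$$\tfrac12\mathbf E[1-Hc]\le\frac{\nu}{2\theta}+\Delta\qquad\text{if }\sigma=2\theta. \tag{7}$$

PROOF. In every update, $|u|\le1$ and $\mathbf E[u(y-v)]\ge\lambda$. So adding $\lambda u$ to $v$ lowers $\mathbf E(y-v)^2$ by at least $\lambda^2$. Clipping does not raise this quantity, and rounding raises it by at most $\lambda^2/2$. It starts at $1$, which bounds the number of updates.

Run the weak learner with a failure probability small enough that, with probability at least $1-\delta$, none of its calls fails. Consider the final round. Step 1 did not apply, so (3) gives
$$\mathbf E[1-Hy]\le\mathbf Ew+\Delta.$$
Step 2 made no update either. So $\mathbf Ew\le\Delta$, or every concept has noise greater than $\theta$ under the weighted distribution. In both cases
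$$\mathbf Ew\le\frac1\theta\,\mathbf E[w(1-g)]+\Delta.$$
Combining these with (2), we obtain
$$\mathbf E[1-Hy]+\frac{\sigma}{\theta}\,\mathbf E[(1-g)Hy]\ \le\ \frac{\nu}{\theta}+2\Delta. \tag{8}$$

For $\sigma=0$ this is (5). For $\sigma=\theta$, the left-hand side of (8) equals $\mathbf E[g(1-Hy)]+\nu$, which gives (6). For $\sigma=2\theta$ it equals $\mathbf E[1-Hc]$, because $c=-y$ wherever $g=0$. This gives (7). □

### 3.3. Learning with Randomized and Deterministic Hypotheses

The guarantees of Lemma 3.5 concern the corrupted sample. They carry over to the true distribution because the output has a short description.

**THEOREM 3.6.** *Let $\mathcal C$ be any class with a $\theta$-refuter running in time $T$. There are algorithms running in time polynomial in $T$, $n$, $1/\Delta$ and $1/\delta$ that achieve the following errors with probability at least $1-\delta$, up to an additive $O(\Delta/\theta)$:*

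(a) *$\mathrm{opt}/(2\theta)$ in agnostic learning;*

(b) *$F_{\rm mal}(\theta,\eta)$, $F_{\rm label}(\theta,\eta)$ and $F_{\rm nasty}(\theta,\eta)$ with coin rules, in the respective noise models;*

(c) *$\max\{F_{\rm mal}(\theta,\eta),\ \eta/(1-\eta)\}$ with deterministic hypotheses, under malicious noise.*

*Parts* (b) *and* (c) *hold for every $\eta\le1/2$, which need not be known.*

PROOF. Run CLIP on a sample of size $m$. Its output is determined by the sequence of updates. By Lemmas 3.5 and A.1, this sequence can be described by $B=\mathrm{poly}(T,n,1/\Delta)$ bits, independently of $m$.

Choose $m$ to be a large polynomial. By Lemma A.2, all hypotheses with such descriptions then have empirical error within $\Delta$ of their true error on the independent examples named below. We may also assume that the fraction $\hat\eta$ of replaced examples is at most $\eta+\Delta$. The target has empirical noise $\nu\le\hat\eta$. The total failure probability is $O(\delta)$, and we rescale $\delta$ at the end.

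For (a), use (5) and apply Lemma A.2 to the whole sample. With high probability, a fixed optimal concept has empirical noise at most $\mathrm{opt}+\Delta$.

For label noise, use (7) and apply Lemma A.2 to the original sample, whose instances are unchanged.

For malicious noise, use (6). Given the marks, the unmarked examples are independent draws from $(D,c)$. Each has $g=1$, so the average error on them is at most
$$\frac{1}{1-\hat\eta}\left(\frac{1-\theta}{2\theta}\,\hat\eta+\Delta\right).$$
Apply Lemma A.2 to these examples.

For nasty noise, use (6) again. The removed examples add at most $\hat\eta$ to the error on the original sample. That error is therefore at most $\hat\eta(1+\theta)/(2\theta)+\Delta$. Apply Lemma A.2 to the original sample. This proves (b).

For (c) we combine majority votes with random rounding, as do Cesa-Bianchi et al. [1999] and Blanc [2026]. Call an instance *heavy* if its sample frequency is at least $\tau=\delta\Delta^2$, and *light* otherwise. On a heavy instance, predict the majority label. If that label is wrong, the correctly labeled examples at the instance are no more numerous than the incorrectly labeled ones.

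Run CLIP with $\sigma=\theta$ on the examples with light instances. Draw a pairwise independent hash function $r$ whose values are uniform on a grid in $[0,1)$ of spacing at most $\Delta$. On a light instance, predict $+1$ exactly when $r(x)<(1+H(x))/2$.

Consider the fraction of the sample that is light, correctly labeled and misclassified. Over the choice of $r$, its mean is within $\Delta$ of the corresponding quantity for $H$, and its variance is at most $\tau$. By Chebyshev's inequality, it exceeds its mean by more than $\Delta$ with probability at most $\delta$. Adding the heavy and light parts, the correctly labeled examples that are misclassified form a fraction at most
$$\max\left\{1,\frac{1-\theta}{2\theta}\right\}\nu+3\Delta$$
of the sample.

There are at most $1/\tau$ heavy instances, so the description of the hypothesis is still polynomially long and independent of $m$. Conclude as in the malicious case of (b). □

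### 3.4. The Exact Limits

PROOF (OF THEOREM 3.1). Let $\theta^*\in[0,1/2]$ be the supremum of the $\theta$ for which $\mathcal C$ has an efficient $\theta$-refuter.

Theorem 3.6(a) gives $\alpha\le1/(2\theta^*)$. Conversely, take an agnostic learner with ratio $a$, and let $\theta<1/(2a)$. Choose $\Delta$ with $a\theta+\Delta<1/2$. If $\mathrm{opt}\le\theta$, the learner predicts fresh labels with a constant advantage. This is impossible for random labels, so estimating the advantage gives a $\theta$-refuter. Hence
$$\alpha=\frac1{2\theta^*}.$$

The stated values of $\eta_{\rm rand}$, $\eta_{\rm label}$ and $\eta_{\rm nasty}$ are the solutions $\eta$ of $F(\theta^*,\eta)=\epsilon$, read as $0$ when $\theta^*=0$. Theorem 3.6(b) shows that every smaller rate is tolerated. Part (c) gives the lower bound on $\eta_{\rm det}$. So far no closure property has been used.

Suppose that a larger rate $\eta$ is tolerated. If $\theta^*<1/2$, then $\epsilon<F(\theta,\eta)$ for some $\theta\in(\theta^*,1/2)$. Theorem 3.3 gives an efficient $\theta$-refuter, contrary to the choice of $\theta^*$. If $\theta^*=1/2$, the same theorem gives a $\frac12$-refuter, which cannot exist. For malicious noise this argument uses only a nonadaptive adversary.

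Finally, $\eta_{\rm det}\le\eta_{\rm rand}$. The bound $\eta_{\rm det}\le\epsilon/(1+\epsilon)$ of Kearns and Li [1993] holds, with a nonadaptive adversary, whenever two concepts agree at one instance and differ at another. Padding supplies such a pair. □

The reductions remain polynomial when the slack tends to zero.

**COROLLARY 3.7.** *Let $\mathcal C$ be closed under negation and padding, and fix $0<\epsilon<1/2$. The following are equivalent.*

(i) *$\mathcal C$ is agnostically learnable.*

(ii) *$\mathcal C$ is learnable with coin rules to accuracy $\epsilon$, under malicious noise of rate $2\epsilon/(1+2\epsilon)-\Delta$, in time polynomial in $n$, $1/\Delta$ and $1/\delta$.*

PROOF. Statement (i) gives a $(1/2-\xi)$-refuter running in time $\mathrm{poly}(n,1/\xi)$. At the rate in (ii) we have $\eta/(1-\eta)\le2\epsilon-\Delta$. Apply Theorem 3.6(b), taking both $\xi$ and the precision to be small multiples of $\Delta$.

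Conversely, let $\theta=1/2-\xi$, with $\xi$ small enough that $\theta\ge2\epsilon/(1+2\epsilon)$. Run the learner in (ii) with $\Delta=\epsilon\xi/4$ and $\delta=\epsilon\xi/2$. Then $\eta/(1-\eta)\ge\epsilon(2-\xi)$ and $\theta/(1-\theta)\le1-2\xi$. The malicious case in the proof of Theorem 3.3 gives expected error on $D_0$ at most
$$\frac{(1+\xi/2)(1-2\xi)}{2-\xi}\le\frac{1-\xi/2}{2}.$$
Lemma 3.2 yields a $\theta$-refuter running in time $\mathrm{poly}(n,1/\xi)$. Theorem 3.6(a), with precision $\xi$, then gives error $\mathrm{opt}+O(\xi)$. □

A function $v:X_n\to[-1,1]$ is *$\tau$-multiaccurate* for $Q$ if $|\mathbf E_Q[(y-v)c]|\le\tau$ for all $c\in\mathcal C_n$. An agnostic learner can be used to find such a function [Hébert-Johnson et al. 2018]. We obtain the converse.

**COROLLARY 3.8.** *Let $\mathcal C$ be any class. Suppose that for every $Q$, a $\tau$-multiaccurate function can be found from examples in time polynomial in $n$, $1/\tau$ and $1/\delta$. Then $\mathcal C$ is agnostically learnable.*

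PROOF. Adding the negations of all concepts does not change the hypothesis, so assume closure under negation. Let $c$ have noise at most $1/2-\xi$, so that $\mathbf E[yc]\ge2\xi$. With $\tau=\xi/2$ and $\delta=\xi/4$, the expectation of $\mathbf E_{Q_X}[vc]$ over the run is at least $\xi$. Apply Lemma 3.2 with $D=Q_X$, and then Theorem 3.6(a). □

This does not conflict with the result of Casacuberta et al. [2025]. Our reduction runs the algorithm many times, on modified labels.

## 4. The Possible Noise Limits

Theorem 3.1 leaves one parameter free. We show that it can be only $1$ or $\infty$ for several standard classes, while no argument that holds relative to all oracles can restrict it in general.

### 4.1. Classes Closed under Majorities

Call $\mathcal C$ *closed under majorities* if the following holds for every odd constant $q$. There is a polynomial-time map $\psi:(X_n\times\{-1,+1\})^q\to X_{n'}$, with $n'=\mathrm{poly}(n)$, such that each $c\in\mathcal C_n$ has a counterpart $c'\in\mathcal C_{n'}$ satisfying
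$$c'\bigl(\psi(x_1,b_1,\dots,x_q,b_q)\bigr)=\operatorname{Maj}\bigl(b_1c(x_1),\dots,b_qc(x_q)\bigr).$$

Decision trees, formulas and $\log_2n$-juntas have this property with $\psi$ a concatenation, padded with zeros. So do parities. For them the right-hand side is a polynomial of degree at most $q$ over GF(2), and $\psi$ lists the monomials of degree at most $q$.

**THEOREM 4.1.** *If $\mathcal C$ is closed under majorities, then $\alpha(\mathcal C)\in\{1,\infty\}$. Suppose $\mathcal C$ is also closed under negation and padding. If an efficient learner achieves some constant accuracy below $1/2$ at some constant positive malicious noise rate, then $\eta_{\rm rand}(\epsilon)=2\epsilon/(1+2\epsilon)$ for every $0<\epsilon<1/2$.*

PROOF. We reduce the noise by grouping examples, an idea used by Daniely [2016]. If $\alpha<\infty$, there is an efficient $\theta_0$-refuter for some $\theta_0>0$. Given $\xi>0$, choose an odd $q$ with $\exp(-2q\xi^2)\le\theta_0$.

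From $q$ examples $(x_i,y_i)$ and a uniform sign $y$, form the example
$$\bigl(\psi(x_1,yy_1,\dots,x_q,yy_q),\ y\bigr).$$
If the $y_i$ are uniform and independent of the instances, then $y$ is uniform and independent of the new instance. If $c$ has noise at most $1/2-\xi$, then $c'$ takes the value $y\cdot\operatorname{Maj}_i(y_ic(x_i))$. By Hoeffding's inequality, $c'$ has noise at most $\theta_0$.

We thus have an efficient $(1/2-\xi)$-refuter for every constant $\xi>0$, and so $\alpha=1$. The second assertion follows from Theorem 3.1. □

### 4.2. Intermediate Limits Relative to an Oracle

All our reductions use learners and refuters as black boxes, so Theorem 3.1 holds relative to any oracle.

**THEOREM 4.2.** *For every real $a>1$ there is an oracle relative to which some class has agnostic ratio exactly $a$. The class is closed under negation and padding, and its concepts can be evaluated in polynomial time.*

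PROOF. Let $\theta=1/(2a)$. For each $j\ge1$, independently choose a uniformly random function $f_j:\{0,1\}^*\to\{-1,+1\}$ and a uniformly random key $z_j\in\{0,1\}^j$. The oracle answers two kinds of queries, with $j$ written in unary.

- $\mathrm{EVAL}(j,z,x)$ returns $f_j(x)$ if $z=z_j$, and $0$ otherwise.
- $\mathrm{TEST}(j,L)$ returns $1$ if $L$ is a list of at least $j^2$ examples with distinct instances and $f_j$ disagrees with at most a fraction $\theta$ of them. Otherwise it returns $0$.

Let $X_n$ be the set of all strings of length at most $n$. Let $\mathcal C_n$ consist of the functions that differ on at most $n$ instances from $f_j$ or from $-f_j$, for some $j\le n$. A concept is represented by $j$, $z_j$, a sign and its exceptions. The class is closed under negation. For padding, send the dummies to distinct strings of length $n+K$. By the identity $\alpha=1/(2\theta^*)$, it remains to show that $\theta^*=\theta$ almost surely.

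*A refuter for noise $\theta-\Delta$.* Fix a rational $\theta_1\in(\theta,1/2)$ and draw $m=n^6$ examples. Call an instance *frequent* if it occurs at least $n$ times. Accept if, at some frequent instance, the rarer label has share less than $\theta_1$. Otherwise, draw a list $L$ of $n^2$ examples, with replacement, from those with infrequent instances; reject if there are none. Accept if, for some $j\le n$, TEST approves $L$ or $L$ with its labels reversed.

For random labels, Hoeffding's inequality and a union bound show that the acceptance probability is $o(1)$.

Now let $c$ have noise at most $\theta-\Delta$. With probability $1-o(1)$, it disagrees with at most $(\theta-\Delta/2)m$ examples. Suppose the first test does not accept. Then $c$ disagrees with at least a fraction $\theta$ of the examples with frequent instances. If $m'$ examples remain, it therefore disagrees with at most $\theta m'-\Delta m/2$ of them. So $m'\ge\Delta m$, and the disagreement rate on them is at most $\theta-\Delta/2$.

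The list $L$ repeats an instance with probability at most $n^5/(\Delta m)=o(1)$. With probability $1-o(1)$, it has at most $(\theta-\Delta/4)n^2$ disagreements with $c$. For large $n$, the $n$ exceptions of $c$ leave this below $\theta n^2$, and the refuter accepts. The finitely many small $n$ can be handled by exhaustive search. Hence $\theta^*\ge\theta$.

*No refuter for noise $\nu\in(\theta,1/2)$.* Fix a rational $\nu$ and an oracle algorithm with polynomial time bound $T=T(n)$. Let the instances be uniform on $\{0,1\}^n$. Let $p_1$ be the acceptance probability when each label is $f_n(x)$, flipped independently with probability $\nu$. Let $p_0$ be the acceptance probability for uniform labels. Define $p_1'$ and $p_0'$ in the same way for the modified oracle that answers $0$ to all queries with $j=n$.

Condition on the modified oracle, the algorithm's coins, and a sample with distinct instances. This fixes the queries of the modified run. In both experiments $z_n$ is still uniform. The values of $f_n$ are independent, and each takes either sign with probability at least $\nu$. So each query is answered differently by the true oracle with probability at most $2^{-n}+\exp(-2(\nu-\theta)^2n^2)$. The sample repeats an instance with probability at most $T^22^{-n}$. Hence, with the expectation over the oracle,
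$$\mathbf E|p_i-p_i'|=2^{-\Omega(n)}\qquad(i=0,1).$$

Next, fix the modified oracle and average over $f_n$. Consider two independent runs. Except with probability $O(T^22^{-n})$, all their instances are distinct, and then all their labels are independent and uniform. So $\mathbf Ep_1'$ and $\mathbf E(p_1')^2$ are within $O(T^22^{-n})$ of $p_0'$ and $(p_0')^2$. It follows that $\mathbf E(p_1'-p_0')^2=2^{-\Omega(n)}$.

Thus $p_1-p_0\ge1/3$ has probability $2^{-\Omega(n)}$. By the Borel–Cantelli lemma, the algorithm almost surely fails to be a $\nu$-refuter. There are countably many algorithms and rationals $\nu$, so $\theta^*\le\theta$ almost surely. □

## 5. Summary

Table I compares the limits with and without a time bound.

TABLE I. Noise limits at constant accuracy $\epsilon<1/2$, for classes closed under negation and padding

| Noise | Hypotheses | Unbounded time | Polynomial time |
|---|---|---|---|
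| malicious | deterministic | $\frac{\epsilon}{1+\epsilon}$ | $\min\left\{\frac{\epsilon}{1+\epsilon},\frac{2\epsilon}{2\alpha-1+2\epsilon}\right\}$ |
| malicious | coin rules | $\frac{2\epsilon}{1+2\epsilon}$ | $\frac{2\epsilon}{2\alpha-1+2\epsilon}$ |
| label | coin rules | $\epsilon$ | $\frac{\epsilon}{\alpha}$ |
| nasty | coin rules | $\frac{2\epsilon}{3}$ | $\frac{2\epsilon}{2\alpha+1}$ |

NOTE: The third column is due to Kearns and Li [1993], Cesa-Bianchi et al. [1999] and Blanc [2026]. The last column is Theorem 3.1.

The theorem expresses the limits through $\alpha$; it does not compute $\alpha$ for any particular class. Three questions remain.

1. Conjunctions and DNF formulas are not closed under negation, and for them we have only the algorithmic half of Theorem 3.1. Does the converse hold for these classes?
2. Is there a class with $1<\alpha<\infty$ under a standard cryptographic assumption, without an oracle?
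3. Our reductions increase the sample size polynomially. Can they be made to preserve it?

## Appendix A. Two Auxiliary Lemmas

The first lemma is the hybrid argument of Vadhan [2017] and Kothari and Livni [2018]. We include its proof for completeness.

**LEMMA A.1.** *Let $R$ be a $\theta$-refuter that uses $M$ examples and time $T$. Let $Q$ be an explicitly given distribution with $\mathrm{opt}\le\theta$. In time polynomial in $T$, $n$, $\log(1/\delta)$ and the size of $Q$, one can find, with probability at least $1-\delta$, a function $h:X_n\to\{-1,0,1\}$ with $\mathbf E_Q[h(x)y]\ge1/(3M)$. This function is described by $\mathrm{poly}(T,n)$ bits.*

PROOF. Choose $i\in\{1,\dots,M\}$ uniformly. Draw the first $i-1$ examples from $Q$. Draw the last $M-i$ with instances from $Q_X$ and uniform labels. Fix the coins of $R$ at random. Let $R(x,b)\in\{0,1\}$ be the output when the $i$th example is $(x,b)$, and put
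$$h(x)=R(x,+1)-R(x,-1).$$
Then $h(x)y/2$ equals $R(x,y)$ minus the average of $R(x,b)$ over a uniform $b$. Summing over $i$, the expectations of these differences telescope to at least $1/3$.

So the mean of $\mathbf E_Q[hy]$ is at least $2/(3M)$. Since $\mathbf E_Q[hy]\le1$, it is at least $1/(3M)$ with probability at least $1/(3M)$. Repeat $O(M\log(1/\delta))$ times, computing $\mathbf E_Q[hy]$ exactly each time. The function $h$ is described by $i$, the other examples and the coins. □

**LEMMA A.2.** *Consider a fixed set of at most $2^B$ coin rules and $m$ independent, identically distributed examples. With probability at least $1-\delta$, every rule in the set has empirical error within*
$$\sqrt{\frac{B+1+\ln(1/\delta)}{2m}}$$
*of its true error.*

PROOF. Apply Hoeffding's inequality and a union bound. □
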